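# A Direct Approach to Asymptotic Linearity for Targeted Confounder Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Haris and Platt (2021), which asserts asymptotic linearity of a one-step estimator and of an iterated targeted maximum likelihood estimator (TMLE) used for ranking confounders. The difficult part is control of the TMLE iterations, which the original proof leaves to a citation. We compare the two estimators directly on the observed sample, using an exact identity and one elementary induction. No rates or empirical process theory are needed for the updated fits. The one-step assertion is proved exactly as stated. The TMLE assertion is false as printed, for two separate reasons. We prove it, uniformly in the number of iterations, after correcting the output formula and adding a condition on the initial fit. Counterexamples show that neither change can be omitted.

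## 1 Introduction

Observational studies often record many more covariates than an investigator can screen by hand. The high-dimensional propensity score method (Schneeweiss et al., 2009) addresses this by ranking binary covariates with the formula of Bross (1966). Haris and Platt (2021), henceforth HP, extended the ranking to general covariates. Their confidence intervals rest on their Theorem 1, which asserts that a one-step estimator and a TMLE (van der Laan and Rubin, 2006) have the same linear expansion.

For the one-step estimator, a short argument is well known. Up to an ordinary mean and a sign, the parameter is an expected conditional covariance, so the bias is a product of two regression errors (Robinson, 1988; Newey and Robins, 2018; Kennedy, 2022, Example 4). We use this argument and claim no novelty for it.

The TMLE is harder, because the usual expansion is taken at the final fit while the hypotheses concern the initial fit. HP bridge this gap by citing van der Laan and Rose (2011) for the claim that the iterations preserve the hypotheses. Under regularity conditions, van der Laan (2017a) shows that a single update is already enough for efficiency. Van der Laan (2017b) proves that a fixed number of updates preserves the initial rate, but assumes this for the fully iterated TMLE. The closest complete analysis we know is that of Liu, Lopatto and Malenica (2026), for weighted average treatment effects. They study a continuous-time TMLE through a differential equation in a Banach space, with cross-fitting and a nondegenerate initial score.

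In this paper, we avoid expanding at the final fit. We show that the TMLE is within a constant times $\eta^2$ of the one-step estimator, where $\eta$ is the largest of five absolute sample averages computed from the *initial* fit. This bound is deterministic, and it also gives existence and convergence of the iterations. It follows the single-update idea of van der Laan (2017a), with an induction of the kind familiar from Newton's method. The resulting proof needs no tangent spaces, rate-preservation lemma or differential equation.

## 2 The Confounder Scoring Scheme

We fix one covariate, or one group of covariates, $C$, and drop its index. The data are $n$ i.i.d. copies of $(Y,E,C)\sim P$, with exposure $E\in\{0,1\}$ and integrable outcome $Y$ (written $O$ in HP). We write $Pg$ and $P_ng$ for population and sample means, holding any fitted functions fixed. Let
$$
\tau(C)=\mathbb E(Y\mid C),\qquad \pi(C)=\mathbb E(E\mid C),\qquad \theta=P(E\tau)=P(\pi\tau).
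$$
With $\mu_Y=PY$ and $\mu_E=PE$, put $\zeta_1=\theta/\mu_E$ and $\zeta_0=(\mu_Y-\theta)/(1-\mu_E)$. The difference and ratio scores are $\phi=\zeta_1-\zeta_0$ and $\psi=\zeta_1/\zeta_0$, so inference on them reduces to inference on $\theta$.

## 3 The Estimation Framework

### 3.1 One-step correction

For functions $t,p$ of $C$, define $f_{t,p}=Yp+t(E-p)$. The influence curve, and the one-step estimator based on fits $\hat\tau,\hat\pi$, are
$$
D=f_{\tau,\pi}-\theta,\qquad \hat\theta^{dr}=P_nf_{\hat\tau,\hat\pi}.
$$
These are equations (9) and (6) of HP.

### 3.2 Targeted Maximum Likelihood Estimator

The TMLE starts from $p_0=\hat\pi$, with values in $(0,1)$, and a fit $\hat Q(E,C)=q_0(C)+\Delta(C)E$ of $\mathbb E(Y\mid E,C)$. The updates never change $\Delta$. Given the current pair $(p_k,q_k)$, write
$$
t_k=q_k+\Delta p_k,\qquad H_k=q_k+2\Delta p_k,\qquad r_k=E-p_k,\qquad s_k=Y-q_k-\Delta E.
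$$
Here $t_k$ is the implied fit of $\tau$, so $\hat\tau=t_0$, and $r_k,s_k$ are residuals. Up to the signs of the step sizes, pass $k=0,1,\ldots$ of HP's algorithm is as follows.

1. Let $p_k(\alpha)=\operatorname{expit}(\operatorname{logit}p_k+\alpha H_k)$. Choose $\alpha_k$ to maximize the Bernoulli likelihood of the exposures, and set $p_{k+1}=p_k(\alpha_k)$.
2. Set $q_{k+1}=q_k+\beta_kp_{k+1}$, with least squares coefficient $\beta_k=P_n(p_{k+1}s_k)/P_n(p_{k+1}^2)$.

The algorithm stops if $\alpha_k=\beta_k=0$, after which further passes would change nothing. The first-order conditions of the two steps are
$$
P_n(H_kr_{k+1})=0,\qquad P_n(p_{k+1}s_{k+1})=0. \tag{1}
$$
The estimator after $K$ passes is
$$
\hat\theta^{tl}_K=P_n(p_Kt_K), \tag{2}
$$
and $K=\infty$ denotes the limit.

**Comment 1.** Formula (2) is the substitution estimator derived in HP's Web Appendix B. Their main text, in equation (7), prints $P_n(Et_K)$ instead. The two differ by $P_n(t_Kr_K)$. This vanishes at termination if $\Delta\equiv0$, but Section 4.1 shows that it is not negligible in general.

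### 3.3 Asymptotic Normality of Estimators

The first two conditions are those of HP.

**Condition 1.** Both $\|\hat\tau-\tau\|_\infty$ and $\|\hat\pi-\pi\|_\infty$ are $o_p(n^{-1/4})$.

**Condition 2.** With probability tending to one, $f_{\hat\tau,\hat\pi}$ lies, up to an additive constant, in a fixed $P$-Donsker class.

Neither condition restricts $\Delta$, although $\Delta$ steers the first update. To state what is missing, let $h=p_0(1-p_0)H_0$ and
$$
\mathcal G=\{H_0r_0,\ \ p_0r_0,\ \ \Delta hr_0,\ \ p_0s_0,\ \ hs_0\}.
$$

**Condition 3.** With probability tending to one:

- (i) $\mathcal G$ lies in a fixed $P$-Donsker class, and $|q_0|+|\Delta|\le W$ for a fixed function $W(C)\ge1$ with $P\{W^2(W+|Y|)\}<\infty$;
- (ii) $P_n(H_0h)\ge\kappa$ for a fixed $\kappa>0$.

Part (i) extends Condition 2 to $\hat Q$. It holds, for example, when $Y$ is bounded and $p_0,q_0,\Delta$ lie in a uniformly bounded Donsker class (van der Vaart, 1998, Example 19.20). Part (ii) bounds below the Fisher information in the first logistic regression; compare Assumption 3.3 of Liu, Lopatto and Malenica (2026). We do not require $\hat Q$ to be consistent, or $\pi$ to be bounded away from 0 and 1.

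**Theorem 1.** *Consider the expansion*
$$
\hat\theta-\theta=P_nD+o_p(n^{-1/2}). \tag{3}
$$

*(a) Under Conditions 1 and 2, $\hat\theta^{dr}$ satisfies (3).*

*(b) Suppose that, with probability tending to one, the algorithm stops at some pass $K$. If the final fits $(t_K,p_K)$ satisfy Conditions 1 and 2, then $\hat\theta^{tl}_K$ satisfies (3).*

*(c) Suppose the initial fits satisfy Conditions 1–3. Then, with probability tending to one, every pass is well defined and the iterates converge. Moreover,*
$$
\sup_{1\le K\le\infty}|\hat\theta^{tl}_K-\hat\theta^{dr}|=o_p(n^{-1/2}),
$$
*so the TMLE satisfies (3) under every stopping rule that makes at least one pass.*

Part (a) is HP's one-step assertion. Part (b) is what their argument yields once its claim about the final fits is granted. Part (c) dispenses with that claim. We prove (a) and (b) in Appendix A, and (c) in Appendix B. The delta method then gives the result for the scores.

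**Corollary 1.** *Suppose $PY^2<\infty$ and $0<\mu_E<1$. Estimate the scores using sample means and any $\hat\theta$ satisfying (3). The estimators of $\phi$ and, if $\zeta_0\ne0$, of $\psi$ are asymptotically linear with influence curves $D_1-D_0$ and $(D_1-\psi D_0)/\zeta_0$, where*
$$
D_1=\frac{D-\zeta_1(E-\mu_E)}{\mu_E},\qquad D_0=\frac{Y-\mu_Y-D+\zeta_0(E-\mu_E)}{1-\mu_E}.
$$

These formulas also correct the coefficients of $E-\mu_E$ in HP's Corollary 1.

## 4 Counterexamples

In this section, we show that the TMLE assertion cannot be proved in its printed form. Statements about the algorithm hold on events with probability tending to one.

### 4.1 The Printed Output Formula

Let $C$ and $E$ be independent Bernoulli$(1/2)$ variables, and let $Y=1-EC$. Start at the truth: $p_0=1/2$, $q_0=1$ and $\Delta=-C$. Then $s_0=0$, $H_0=1-C$, and Conditions 1–3 hold.

The first pass changes $p_0$ only at $C=0$, where $\Delta=0$, and it has $\beta_0=0$. Thus $H_1=H_0$ and $t_1=\tau$, and the algorithm stops at the next pass. The printed estimator is therefore $P_n(E\tau)$, and
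$$
\sqrt n\,\{P_n(E\tau)-\theta-P_nD\}=\tfrac12\sqrt n\,P_n\{C(E-\tfrac12)\}\rightsquigarrow N(0,1/32).
$$
So (3) fails for it, even with perfect initial fits.

### 4.2 Overfitted or Degenerate Initial Fits

Let $C$ be uniform on $[0,1]$, let $E$ be an independent Bernoulli$(1/2)$ variable, and let $Y=E-1/2$. Then $\tau=0$, $\pi=1/2$ and $\theta=0$.

Put the first $3\lfloor n/8\rfloor$ exposed and the first $\lfloor n/8\rfloor$ unexposed subjects in one cell, and all others in a second cell. Each cell holds about half the sample, and their exposure frequencies tend to $3/4$ and $1/4$. Let $\rho(C_i)$ be the frequency in the cell of subject $i$, let $\rho=1/2$ off the sample, and put $\ell=\operatorname{logit}\rho$. Take $p_0=1/2$ and either of the following fits.

- Take $q_0=-\ell$ and $\Delta=2\ell$. Then $t_0=\tau$ and $H_0=\ell$, so Conditions 1, 2 and 3(ii) hold.
- Take $q_0=\ell/n$ and $\Delta=0$. Then $t_0=H_0=\ell/n$, and Conditions 1, 2 and 3(i) hold. Indeed, each relevant function has the form $u(C)+Ev(C)$, with $u,v$ uniformly bounded in size and total variation. Such functions form a Donsker class (van der Vaart, 1998, Examples 19.11 and 19.20).

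We have $P_n\{u(E-\rho)\}=0$ whenever $u$ is constant on cells. For both fits, the first pass therefore gives $p_1=\rho$. Since $H_1$ and $t_1$ are constant on cells, the algorithm stops at the next pass and $P_n(t_1r_1)=0$. By (1) and identity (5) below,
$$
P_n(Et_1)=\hat\theta^{tl}_1=P_nf_{t_1,p_1}=P_n(Y\rho)=P_n\{\rho(\rho-\tfrac12)\}\xrightarrow{p}\tfrac1{16}\ne\theta.
$$
Thus, if either part of Condition 3 is deleted, both versions of the TMLE can be inconsistent.

## 5 Conclusion

We have proved HP's one-step expansion under its original conditions, and a corrected TMLE expansion under conditions on the initial fits alone. The simplification comes from one observation: the first pass reproduces the one-step estimator up to a second-order term, and all later passes together are also of second order.

Our induction treats the least squares update in HP's main algorithm. Extending it to the logistic outcome update mentioned in their appendix, under which $\Delta$ also moves, is a natural next step.

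## Appendix A

In this appendix, we prove parts (a) and (b). Let $\mathbb G_n=\sqrt n(P_n-P)$. Since $\mathbb G_n$ ignores constants, we may center every member of a Donsker class $\mathcal F$. Our only outside inputs are the following basic properties of such a class (van der Vaart and Wellner, 1996, Section 2.1; van der Vaart, 1998, Lemma 19.24).

- **(D1)** $\mathcal F$ is totally bounded in $L_2(P)$, and $\sup_{g\in\mathcal F}|\mathbb G_ng|=O_p(1)$.
- **(D2)** If $\hat g\in\mathcal F$ with probability tending to one, and $P(\hat g-g)^2=o_p(1)$ for a fixed $g\in L_2(P)$, then $\mathbb G_n(\hat g-g)=o_p(1)$.

*Proof of Theorem 1(a).* Put $a=\hat\tau-\tau$, $b=\hat\pi-\pi$ and $\hat D=f_{\hat\tau,\hat\pi}-Pf_{\hat\tau,\hat\pi}$. Expanding the product gives
$$
f_{\hat\tau,\hat\pi}-f_{\tau,\pi}=b(Y-\tau)+a(E-\pi)-ab. \tag{4}
$$
The first two terms on the right have conditional mean zero given $C$. Hence
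$$
\hat\theta^{dr}-\theta-P_nD=n^{-1/2}\,\mathbb G_n(\hat D-D)-P(ab).
$$
Condition 1 gives $P(ab)=o_p(n^{-1/2})$. By (D2), it remains to check that $\hat D\to D$ in $L_2(P)$, in probability. If $PY^2<\infty$, this is immediate from (4).

If $Y$ is only integrable, (4) gives convergence in $L_1(P)$. By (D1), the $L_2$ closure of the centered class in Condition 2 is compact. It is therefore closed in $L_1$, so it contains $D$, and the two norms induce the same topology on it. Convergence in $L_2(P)$ follows. ∎

*Proof of Theorem 1(b).* Substituting $Y=t_k+\Delta r_k+s_k$ into the definition of $f$ gives
$$
f_{t_k,p_k}=p_kt_k+H_kr_k+p_ks_k. \tag{5}
$$
At termination the last two terms have sample mean zero, by (1). Thus $\hat\theta^{tl}_K=P_nf_{t_K,p_K}$, and part (a) applies. ∎

**Comment 2.** The proof does not use the fact that $D$ is the efficient influence curve, but (4) also gives this, by a standard route (Kennedy, 2022, Section 3.2). Let $dP_\epsilon=(1+\epsilon g)\,dP$, with $g$ bounded and centered. Applying (4) with $P_\epsilon$ as the true law yields
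$$
\theta(P_\epsilon)=P_\epsilon f_{\tau,\pi}+P_\epsilon\{(\tau-\tau_\epsilon)(\pi-\pi_\epsilon)\}=\theta+\epsilon P(Dg)+O(\epsilon^2).
$$

## Appendix B

In this appendix, we prove the deterministic comparison and deduce part (c). Define $\eta=\max_{g\in\mathcal G}|P_ng|$.

**Lemma 1.** *Fix a sample. Suppose that $W\ge1$ and*
$$
|q_0|+|\Delta|\le W,\qquad P_n\{W^2(W+|Y|)\}\le M,\qquad P_n(H_0h)\ge1/M.
$$
*There are $\eta_0,L>0$, depending only on $M$, such that if $\eta\le\eta_0$, then every pass is well defined, the iterates converge, and*
$$
\sup_{1\le K\le\infty}|\hat\theta^{tl}_K-\hat\theta^{dr}|\le L\eta^2.
$$

*Proof.* All constants, including those in $O(\cdot)$, depend only on $M$. We track the score, the step size and the distance travelled:
$$
e_k=|P_n(H_kr_k)|+|P_n(p_ks_k)|,\qquad m_k=|\alpha_k|+|\beta_k|,\qquad S_k=\sum_{i<k}m_i.
$$

Suppose the passes before $k$ are defined and $S_k\le1$. For $i\le k$ we have $|q_i-q_0|\le S_k$, so $|H_i|\le3W$ and $|s_i|\le|Y|+2W$. Since expit is $\tfrac14$-Lipschitz, $|p_i(\alpha)-p_i|\le W|\alpha|$. With $\sigma=S_k+|\alpha|$, we obtain in turn
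$$
p_k(\alpha)=p_0+O(W\sigma),\qquad H_k=H_0+O(W^2\sigma),\qquad \partial_\alpha p_k(\alpha)=h+O(W^2\sigma). \tag{6}
$$
The last estimate uses $\partial_\alpha p_k(\alpha)=p_k(\alpha)\{1-p_k(\alpha)\}H_k$. Note also that $|h|\le W$.

*Step 1: a small score gives a small step.* The mean log-likelihood in pass $k$ is concave, with derivative $U(\alpha)=P_n[H_k\{E-p_k(\alpha)\}]$. By (6),
$$
-U'(\alpha)=P_n(H_0h)+O(\sigma),\qquad P_n\{p_k(\alpha)^2\}=P_n(p_0^2)+O(\sigma).
$$
Both leading terms are bounded below, since Hölder's inequality gives
$$
1/M\le P_n(H_0h)\le4P_n(p_0W^2)\le4M^{2/3}\{P_n(p_0^2)\}^{1/3}.
$$
So there is a constant $\delta\in(0,1)$ such that $-U'(\alpha)\ge\delta$ and $P_n\{p_k(\alpha)^2\}\ge\delta$ whenever $\sigma\le2\delta$.

Assume now that
$$
S_k\le\delta,\qquad e_k\le\delta^2. \tag{7}
$$
As $|U(0)|\le e_k$, the function $U$ has a unique zero $\alpha_k$, and $|\alpha_k|\le e_k/\delta$. Also $\delta|\beta_k|\le e_k+|\alpha_k|P_n(W|s_k|)$. Thus pass $k$ is well defined and $m_k=O(e_k)$.

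*Step 2: the scores contract.* By (1), $e_{k+1}=|P_n\{(H_{k+1}-H_k)r_{k+1}\}|$. By (6) and $|r_{k+1}|\le1$,
$$
\begin{aligned}
(H_{k+1}-H_k)r_{k+1}&=\{\beta_kp_{k+1}+2\Delta(p_{k+1}-p_k)\}\,r_{k+1}\\
&=\beta_k\,p_0r_0+2\alpha_k\,\Delta hr_0+O(W^3m_kS_{k+1}).
\end{aligned}
$$
Both $p_0r_0$ and $\Delta hr_0$ belong to $\mathcal G$. Hence there is a constant $A\ge1$ such that (7) implies
$$
m_k\le Ae_k,\qquad e_{k+1}\le A(\eta+S_{k+1})e_k. \tag{8}
$$

Take $\eta_0=\delta^2/(10A^2)$. We show by induction that (7) holds and $e_k\le2^{1-k}\eta$ for every $k$. This is true for $k=0$, since $S_0=0$ and $e_0\le2\eta$. If it is true up to $k$, then (8) gives
$$
S_{k+1}\le4A\eta\le\delta,\qquad e_{k+1}\le5A^2\eta\,e_k\le e_k/2,
$$
which completes the induction. In particular $e_1=O(\eta^2)$, and so
$$
m_0=O(\eta),\qquad \sum_{k\ge1}m_k\le2Ae_1=O(\eta^2). \tag{9}
$$
Since the steps are summable, the iterates converge.

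*Step 3: comparison with the one-step estimator.* Let $d=p_1-p_0$. Using $p_kt_k=p_kq_k+\Delta p_k^2$, we find
$$
p_1t_1-p_0t_0=p_1(s_0-s_1)+H_0(r_0-r_1)+\Delta d^2.
$$
Average this, and apply (1) and (5) with $k=0$. The result is the exact identity
$$
\hat\theta^{tl}_1-\hat\theta^{dr}=P_n(ds_0+\Delta d^2). \tag{10}
$$
We have $|d|\le W|\alpha_0|$, and $d=\alpha_0h+O(W^2\alpha_0^2)$ by (6). So (10) equals $\alpha_0P_n(hs_0)+O(\alpha_0^2)=O(\eta^2)$.

Each later pass changes $p_kt_k$ by $O(W^2m_k)$. By (9), these passes together move the estimator by $O(\eta^2)$. ∎

*Proof of Theorem 1(c).* With $a,b$ as in Appendix A and the fits held fixed,
$$
\mathbb E(r_0\mid C)=-b,\qquad \mathbb E(s_0\mid C)=\Delta b-a.
$$
Each $g\in\mathcal G$ is one of these residuals times a function of $C$, so
$$
|Pg|\le2P(W^2)\,(\|a\|_\infty+\|b\|_\infty)=o_p(n^{-1/4}).
$$
By (D1), $(P_n-P)g=O_p(n^{-1/2})$. Hence $\eta=o_p(n^{-1/4})$.

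By Condition 3 and the law of large numbers, the hypotheses of Lemma 1 hold for a fixed $M$ with probability tending to one. The lemma bounds the difference between the estimators by $L\eta^2=o_p(n^{-1/2})$, uniformly in $K$. Part (a) now gives (3). ∎
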